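\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\rM}{\mathrm M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\title[Doubly Averaged Mirror Descent for EGW]{Doubly Averaged Mirror Descent: An Accelerated Algorithm for Entropic Gromov--Wasserstein Problems with Arbitrary Costs}
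\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Entropic Gromov--Wasserstein (EGW) problem is non-convex and is usually solved through a sequence of entropic optimal transport (EOT) problems. Marks, Rioux, and Passeggeri recently proved that averaging the successive EOT solutions gives a method which converges for arbitrary costs. With regularization $\varepsilon$, its squared residual after $J$ EOT solves is $O(\varepsilon^{-2}J^{-1})$. We show that averaging twice improves this to $O(\varepsilon^{-3/2}J^{-1})$, still for arbitrary costs and with one EOT solve per iteration. The constants do not depend on the sizes of the spaces, and the whole sequence of iterates converges. We also prove that a single average with any constant step size cannot improve on $\varepsilon^{-2}$, and that $\varepsilon^{-3/2}$ is optimal for the mean squared residual among all schemes with non-adaptive weights. EOT errors of size $\delta$ add $O(\delta^2/\varepsilon^2)$ to our bound, where the earlier analysis adds at least order $\delta/\varepsilon$. Finally, we obtain a rate $O(J^{-2/3})$ for the Frank--Wolfe gap which is uniform in $\varepsilon$.
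\end{abstract}

\maketitle

\section{Introduction}
Optimal transport (OT) compares two probability distributions by finding the cheapest coupling between them. Adding an entropic penalty gives the entropic OT (EOT) problem, which Sinkhorn's matrix scaling algorithm solves at large scale \cite{cuturi,peyrecuturi}. When the distributions live on unrelated spaces, there may be no meaningful transport cost. The Gromov--Wasserstein (GW) problem \cite{memoli} handles this case by seeking the coupling which least distorts pairwise relations. It is a non-convex quadratic program, and its entropic version (EGW) generally remains non-convex for the small values of the regularization parameter $\varepsilon$ that are of interest.

The standard EGW solver, Mirror Descent (MD), repeatedly linearizes the quadratic term and solves the resulting EOT problem \cite{peyre2016,solomon}. Houry, Feydy, and Vialard \cite{houry} proved that MD converges for costs of conditionally negative type (CNT) and observed that it can oscillate for other costs. Gradient methods on a dual formulation, with and without momentum, were developed in \cite{rgk} for Euclidean costs and in \cite{rmpg} for arbitrary finite spaces. Their step sizes vanish with $\varepsilon$. For the unregularized problem, the Frank--Wolfe algorithm reduces the stationarity gap at rate $J^{-1/2}$ \cite{lacoste}; see \cite{liang} for another convergent solver. Interior point methods for non-convex quadratic programs need fewer iterations \cite{ye}, but they require linear algebra with the full quadratic form, whose dimension is the product of the two support sizes.

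Our starting point is the work of Marks, Rioux, and Passeggeri \cite{mrp}. Their Averaged Mirror Descent (AMD) moves the current coupling a fraction of order $\varepsilon$ towards the MD update. For arbitrary costs, they bound the smallest squared distance between an iterate and its MD update by $O(\varepsilon^{-2}J^{-1})$. They also analyze a dual method whose iteration count is free of $\varepsilon$, but each of its iterations solves a convex program through a number of EOT problems of order $\varepsilon^{-1}$. This leaves two questions. (1) Can AMD be accelerated, despite the lack of convexity, without making its iterations more expensive? (2) What rate is possible if the total number of EOT solves must not depend on $\varepsilon$?

For (1), we introduce Doubly Averaged Mirror Descent (DAMD), which keeps a running average of the EOT solutions and a running average of that average. It admits a step size of order $\sqrt\varepsilon$ and converges at rate $O(\varepsilon^{-3/2}J^{-1})$ for every cost (Theorem~\ref{thm:exact}). It is also less sensitive to inexact EOT solutions than the known bound for AMD (Theorem~\ref{thm:inexact}). Lower bounds show that the gain cannot be obtained by tuning the constant step size of AMD or by refining its analysis (Theorem~\ref{thm:lower}). For (2), we obtain the rate $J^{-2/3}$ for the Frank--Wolfe gap, uniformly in $\varepsilon$, and convert our bounds to the notion of stationarity used in \cite{mrp} (Theorems~\ref{thm:uniform} and~\ref{thm:stationary}). Table~\ref{tab:rates} summarizes the comparison.

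\begin{table}[htbp]
\centering\small
\begin{tabular}{lcc}
\toprule
 & AMD \cite{mrp} & This work\\
\midrule
Step size & $\varepsilon$ & $\varepsilon^{1/2}$\\
Squared residual after $J$ EOT solves & $\varepsilon^{-2}J^{-1}$ & $\varepsilon^{-3/2}J^{-1}$\\
Added term for EOT errors of size $\delta$ & $\delta/\varepsilon+\delta\log(k/\delta)$ & $(\delta/\varepsilon)^2$\\
EOT solves for a $\gamma$-stationary point & $\varepsilon^{-2}\gamma^{-2}$ & $\varepsilon^{-1}+\varepsilon^{-1/2}\gamma^{-2}$\\
\quad the same, if $3\varepsilon\log(12/\gamma)\le\gamma$ & $\varepsilon^{-2}\gamma^{-2}$ & $\gamma^{-3/2}\sqrt{\log k}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Bounds up to absolute constants, for a $k\times k$ cost matrix with entries bounded by $1$, for $\varepsilon,\gamma\le1$, and starting from the product coupling.}
\label{tab:rates}
\end{table}

Several ingredients come from earlier work. DAMD is a variant of the accelerated schemes for convex problems of Nesterov \cite{nesterov}, Auslender and Teboulle \cite{auslender}, and Tseng \cite{tseng}, with the extrapolation halved. Double averaging also appears in non-smooth convex optimization \cite{shikhman}. Non-convex acceleration is known for unconstrained Euclidean problems with Lipschitz Hessian \cite{carmon,jin,lilin,marumo,okamura,hermant}. From that literature we take two ideas: tracking the objective plus a kinetic energy, and measuring stationarity at an averaged point. Its theorems do not apply directly here, since the problem is constrained, the natural norm is the $1$-norm, and the entropy has unbounded derivatives. Our contribution is an energy inequality in the Kullback--Leibler geometry which holds for indefinite quadratic forms, with no restarts or negative curvature steps.

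\section{Entropic transport and Gromov--Wasserstein problems}\label{sec:setting}

\paragraph{\bf Entropic optimal transport.}
Let $\mu_0,\mu_1$ be fully supported distributions on finite sets $\mathcal X_0,\mathcal X_1$, and put $k=|\mathcal X_0||\mathcal X_1|$. Their couplings form a polytope $\cK\subset\R^k$ of probability vectors. We write $\cV$ for the linear span of $\cK-\cK$. Fix $\varepsilon>0$, let $\sH(x)=-\sum_ix_i\log x_i$, and set
\[
h=-\varepsilon\sH,\qquad D(x,y)=\varepsilon\KL(x\|y)=\varepsilon\sum_ix_i\log(x_i/y_i).
\]
The EOT problem with cost $c\in\R^k$ has the unique solution
\[
S(c)=\argmin_{x\in\cK}\{\ip cx+h(x)\}.
\]
This solution is a diagonal scaling of the positive matrix $e^{-c/\varepsilon}$ \cite[Proposition 4.3]{peyrecuturi}. Hence its entries are positive and
\begin{equation}\label{eq:normal}
c+\nabla h(S(c))\ \text{ is orthogonal to }\cV.
\end{equation}

\paragraph{\bf Gromov--Wasserstein problems.}
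Given kernels $\kappa_i:\mathcal X_i\times\mathcal X_i\to\R$ and $p>0$, let $\rM$ be the symmetric part of the matrix whose entry at $((u,w),(u',w'))$ is $2|\kappa_0(u,u')-\kappa_1(w,w')|^p$. Up to an additive constant, the EGW problem is
\[
\min_{x\in\cK}F(x),\qquad F=f+h,\qquad f(x)=\tfrac12\ip{\rM x}x .
\]
Our upper bounds hold for every symmetric matrix $\rM$. We put $m=\max_{i,j}|\rM_{ij}|$ and fix any $L\in[0,m]$ such that
\begin{equation}\label{eq:L}
\ip{\rM u}u\le L\|u\|_1^2\qquad\text{for all }u\in\cV.
\end{equation}
The choice $L=m$ is always valid. For $p=2$ and CNT kernels, $f$ is concave on $\cK$ \cite{houry}, so $L=0$ is valid.

\paragraph{\bf Measures of stationarity.}
The MD update of $x$ is $T(x)=S(\rM x)$. We call $\|x-T(x)\|_1$ the \emph{residual} of $x$. The \emph{Frank--Wolfe gap} of $x\in\cK$ is
\begin{equation}\label{eq:gapdef}
G(x)=\max_{y\in\cK}\{\ip{\rM x}{x-y}+h(x)-h(y)\}.
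\end{equation}
By Lemma~\ref{lem:eot} below and Pinsker's inequality,
\begin{equation}\label{eq:gap}
G(x)=D(x,T(x))\ge\tfrac\varepsilon2\|x-T(x)\|_1^2 .
\end{equation}
Thus the gap controls the residual, and it can be evaluated once $T(x)$ is known. As in \cite[Remark 2]{mrp}, a coupling $\bar x$ with positive entries is \emph{$\gamma$-stationary} if $\ip{\nabla F(\bar x)}{\bar x-y}\le\gamma$ for all $y\in\cK$.

For a starting point $x_0\in\cK$ we write
\[
\Delta=F(x_0)-\min_\cK F,\qquad \Gamma=\Delta+G(x_0).
\]
The product coupling minimizes $h$ over $\cK$. For that starting point, therefore, $\Delta\le m$ and $\Gamma\le3m$, whatever the value of $\varepsilon$.

\section{Doubly Averaged Mirror Descent}\label{sec:damd}
With step size $\beta$, AMD sets $\tilde x_j=T(x_j)$ and $x_{j+1}=(1-\beta)x_j+\beta\tilde x_j$. Building on \cite{ghadimi}, Theorem~1 of \cite{mrp} shows that the choice $\beta=\min\{\varepsilon/(4m),1\}$ gives
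\begin{equation}\label{eq:amdrate}
\min_{j<J}\|x_j-\tilde x_j\|_1^2\le\frac83\max\Big\{\frac{4m}\varepsilon,1\Big\}\frac{\Delta}{\varepsilon J}.
\end{equation}
Algorithm~\ref{alg:damd} passes the EOT solutions through two averages before linearizing again. Like AMD, it uses one product with $\rM$ and one EOT solve per iteration, and it needs no factorization of $\rM$.

\begin{algorithm}[H]
\caption{Doubly Averaged Mirror Descent (DAMD)}\label{alg:damd}
\KwIn{starting point $x_0\in\cK$, number of iterations $J$, a constant $L$ satisfying \eqref{eq:L}}
$\alpha\gets(1+\sqrt{L/\varepsilon})^{-1}$,\quad $y_0\gets x_0$,\quad $z_0\gets x_0$\;
\For{$j=0,1,\dots,J-1$}{
$\tilde x_j\gets$ exact or approximate solution of $\min_{x\in\cK}\{\ip{\rM x_j}x-\varepsilon\sH(x)\}$\;
$y_{j+1}\gets(1-\alpha)y_j+\alpha\tilde x_j$\;
$z_{j+1}\gets(1-\alpha)z_j+\alpha y_{j+1}$\;
$x_{j+1}\gets(1-\frac\alpha2)z_{j+1}+\frac\alpha2y_{j+1}$\;
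}
\end{algorithm}

The weight $\alpha/2$ makes $x_j$ a prediction of the midpoint of $z_j$ and $z_{j+1}$. The increment of a quadratic function along a segment is given exactly by its gradient at the midpoint, whatever the sign of the curvature. This fact takes the place of convexity in the analysis. When $L=0$, the algorithm reduces to MD.

\subsection{Convergence under exact solutions}
Our main result replaces the factor $m/\varepsilon$ in \eqref{eq:amdrate} by its square root. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Convergence of Algorithm~\ref{alg:damd}]\label{thm:exact}
Suppose that $\tilde x_j=T(x_j)$ for all $j$. Then, for every $J\ge1$,
\[
\min_{j<J}\|x_j-\tilde x_j\|_1^2\le\frac1J\sum_{j<J}\|x_j-\tilde x_j\|_1^2\le\frac2{\varepsilon J}\sum_{j<J}G(x_j)\le5\Big(1+\sqrt{\frac L\varepsilon}\Big)\frac{\Gamma}{\varepsilon J}.
\]
\end{theorem}

Starting from the product coupling with $\varepsilon\le m$, a residual $\tau\le1$ is thus reached after $O((m/\varepsilon)^{3/2}\tau^{-2})$ EOT solves, whereas \eqref{eq:amdrate} gives $O((m/\varepsilon)^2\tau^{-2})$. For a general starting point, $\Gamma$ may be much larger than $\Delta$. A warm start removes this difference.

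\begin{corollary}[Warm start]\label{cor:warm}
Let $n=\lceil1+L/\varepsilon\rceil$. Run $n$ exact iterations of AMD from $x_0$ with $\beta=\varepsilon/(\varepsilon+L)$. Among the $n$ points at which $T$ was evaluated, let $x'_0$ have the smallest gap. Then the exact iterates $x'_j$ of Algorithm~\ref{alg:damd} started at $x_0'$ satisfy
\[
\sum_{j\ge0}G(x'_j)\le5\big(1+\sqrt{L/\varepsilon}\big)\Delta .
\]
In particular, with a total of $J\ge2n$ EOT solves, one of the computed iterates has squared residual at most $20(1+\sqrt{L/\varepsilon})\Delta/(\varepsilon J)$.
\end{corollary}

These bounds concern the best iterate or the mean over iterates. The sequence itself also converges.

\begin{theorem}[Convergence of the iterates]\label{thm:last}
If Algorithm~\ref{alg:damd} is run indefinitely with exact solutions, then $x_j$ and $\tilde x_j$ converge to the same $0$-stationary point, and $\sum_j\|x_j-\tilde x_j\|_1<\infty$. Consequently, for each fixed problem and starting point, $\min_{j<J}\|x_j-\tilde x_j\|_1^2=o(J^{-2})$.
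\end{theorem}

\subsection{Convergence under inexact solutions}
Finitely many Sinkhorn iterations approximate $T(x_j)$ to any prescribed accuracy in the $1$-norm \cite[Lemma 3]{mrp}, but the output need not lie in $\cK$. The acceleration survives such errors, with the same step size.

\begin{theorem}[Convergence under inexactness]\label{thm:inexact}
Suppose that the vectors $\tilde x_j\in\R^k$ in Algorithm~\ref{alg:damd} satisfy $\|\tilde x_j-T(x_j)\|_1\le\delta$ for all $j$. Then, for every $J\ge1$,
\[
\frac1J\sum_{j<J}\|x_j-\tilde x_j\|_1^2\le24\Big(1+\sqrt{\frac L\varepsilon}\Big)\frac\Gamma{\varepsilon J}+\Big(8+\frac{20m^2}{\varepsilon^2}\Big)\delta^2 .
\]
\end{theorem}

\begin{remark}[Required accuracy]
For AMD, the term in \cite[Theorem 4]{mrp} which does not vanish with $J$ has order $m\delta/\varepsilon+\delta\log(k/\delta)$. To guarantee a residual $\tau$ when $\varepsilon\le m$, that result needs $\delta=O(\tau^2\varepsilon/m)$, together with a condition involving $k$. In Theorem~\ref{thm:inexact}, $\delta$ of order $\tau\varepsilon/m$ suffices.
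\end{remark}

\subsection{Lower bounds}
Fix $\varepsilon>0$ and $\Lambda\ge2$, and consider problems with $m\le\Lambda\varepsilon$. A \emph{non-adaptive scheme} generates
\[
x_j=\omega_jx_0+\sum_{i<j}\omega_{ji}\tilde x_i,\qquad\tilde x_j=T(x_j),\qquad\omega_j+\sum_{i<j}\omega_{ji}=1,
\]
where the real weights may depend on $\varepsilon$, $\Lambda$, and $J$, but not otherwise on the problem. This class contains MD, AMD with any prescribed step sequence, and DAMD with $L=\Lambda\varepsilon$. It also contains schemes with three or more averages or with extrapolation.

\begin{theorem}[Sharpness]\label{thm:lower}
In each case below there is an EGW problem with $p=2$, uniform marginals on two points, and $m\le\Lambda\varepsilon$, together with a starting point with $\Gamma>0$, for which the stated inequality holds.
\begin{enumerate}
\item[(a)] For any non-adaptive scheme and any integer $J\ge\sqrt{\Lambda/32}$,
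\[
\frac1J\sum_{j<J}\|x_j-\tilde x_j\|_1^2\ge\frac{\sqrt\Lambda}9\,\frac\Gamma{\varepsilon J}.
\]
\item[(b)] For AMD with any constant step size $\beta\in(0,1]$ and any integer $J\ge\Lambda$,
\[
\min_{j<J}\|x_j-\tilde x_j\|_1^2\ge\frac{\Lambda}{20}\,\frac\Gamma{\varepsilon J}.
\]
\end{enumerate}
\end{theorem}

Part (a) matches the bound on the mean in Theorem~\ref{thm:exact} up to an absolute constant. Since $\Gamma\ge\Delta$, part (b) shows that \eqref{eq:amdrate} is of the right order for AMD. The worst-case rates of the two algorithms therefore differ by a factor of order at least $\sqrt\Lambda$.

\section{Rates independent of the regularization}\label{sec:uniform}
When $\varepsilon$ is very small, it is better to run Algorithm~\ref{alg:damd} with a larger regularization parameter, as in Nesterov's smoothing technique \cite{nesterov}. In this section, $m>0$ and all EOT problems are solved exactly. Put
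\[
\cH=\max\big\{1,\min\{\sH(\mu_0),\sH(\mu_1)\}\big\}\le\max\{1,\log k\}.
\]
Definition \eqref{eq:gapdef} also makes sense for $\varepsilon=0$.

\begin{theorem}[Uniform rate for the gap]\label{thm:uniform}
Let $\varepsilon\ge0$ and $J\ge1$. Run $J$ iterations of Algorithm~\ref{alg:damd} from the product coupling, with $\varepsilon$ replaced by $\sigma=\varepsilon+m(\cH J)^{-2/3}$. Let $j<J$ minimize $\KL(x_j\|\tilde x_j)$. Then the gap of $x_j$ for the original parameter $\varepsilon$ satisfies
\[
G(x_j)\le16\,m\,\cH^{1/3}J^{-2/3}.
\]
\end{theorem}

The gap is dominated by the quantity that defines $\gamma$-stationarity, because the latter also linearizes the entropy. A final correction, applied only once (Lemma~\ref{lem:correct}), turns a point with small gap into a $\gamma$-stationary point.

\begin{theorem}[Cost of a stationary point]\label{thm:stationary}
Let $\varepsilon>0$ and $0<\gamma\le m$.
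\begin{enumerate}
\item[(a)] From any $x_0\in\cK$, a $\gamma$-stationary point can be computed with at most
\[
4+\frac{2m}\varepsilon+160\Big(1+\sqrt{\frac L\varepsilon}\Big)\frac{m\Delta}{\gamma^2}
\]
EOT solves.
\item[(b)] If $3\varepsilon\log(12m/\gamma)\le\gamma$, then $2+\sqrt\cH\,(48m/\gamma)^{3/2}$ EOT solves suffice.
\end{enumerate}
Each solve has regularization at least $\varepsilon$ and needs at most one product with $\rM$. In particular, uniformly over $\varepsilon>0$, the number of solves required is
\[
O\Big(\sqrt\cH\,(m/\gamma)^{3/2}+(m/\gamma)^{5/2}\sqrt{\log(12m/\gamma)}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with AMD and the dual gradient method]
For $\varepsilon\le m$, the analysis of AMD in \cite{mrp} requires order $m^3\Delta/(\varepsilon^2\gamma^2)$ solves. The dual method of that paper factors $\rM=\mathrm B_1^{\mathsf T}\mathrm B_1-\mathrm B_0^{\mathsf T}\mathrm B_0$ and requires order $\|\mathrm B_0\|_{1,2}^2\Delta/\gamma^2$ convex subproblems, each costing order $\varepsilon^{-1}$ solves \cite[Theorems 6 and 9, Remark 11]{mrp}. Accelerating those subproblems would also produce the power $\varepsilon^{-1/2}$ in (a), up to a logarithm and with constants depending on the factorization. That bound would still diverge as $\varepsilon\downarrow0$.
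\end{remark}

\section{Proofs of main results}\label{sec:proofs}
Throughout, $\|\cdot\|$ denotes the $1$-norm, $\theta=1-\alpha$, and
\[
Q(u)=\frac{\alpha^2}4\ip{\rM u}u .
\]
We use the convexity of $D(\cdot,b)$ and Pinsker's inequality $D(a,b)\ge\frac\varepsilon2\|a-b\|^2$. We also use the resulting strong convexity of $h$ (see \cite[Lemma 13]{mrp}): for $a,b\in\cK$ and $t\in[0,1]$,
\begin{equation}\label{eq:strong}
h((1-t)a+tb)\le(1-t)h(a)+th(b)-\tfrac\varepsilon2t(1-t)\|a-b\|^2 .
\end{equation}
The step size satisfies $\alpha^2L=\theta^2\varepsilon$. Hence \eqref{eq:L} gives, for $a,b\in\cK$,
\begin{equation}\label{eq:Q}
Q(a-b)=Q(b-a)\le\frac{\theta^2\varepsilon}4\|a-b\|^2\le\frac{\theta^2}2D(a,b),
\end{equation}
where the last inequality is used only when $b$ has positive entries.

We first record two identities and then prove the estimate on which all the upper bounds rest.

\begin{lemma}[EOT identity]\label{lem:eot}
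For $c\in\R^k$ and $a,b\in\cK$,
\[
\ip c{a-b}+h(a)-h(b)=D(a,S(c))-D(b,S(c)).
\]
Moreover, $\|S(c)-S(c')\|\le\|c-c'\|_\infty/\varepsilon$.
\end{lemma}
\begin{proof}
Let $v=S(c)$. We have $D(a,v)=h(a)-h(v)-\ip{\nabla h(v)}{a-v}$, which equals $h(a)-h(v)+\ip c{a-v}$ by \eqref{eq:normal}. Subtracting the same formula for $b$ proves the identity. With $v'=S(c')$, it gives $\varepsilon\|v-v'\|^2\le D(v',v)+D(v,v')=\ip{c-c'}{v'-v}$, and the second claim follows.
\end{proof}

\begin{lemma}[Midpoint identity]\label{lem:mid}
For all $y,a,b\in\R^k$,
\[
f(y+\alpha a)-f(y)=\alpha\ip{\rM(y+\tfrac\alpha2b)}a+Q(a)-Q(b)+Q(a-b).
\]
\end{lemma}
\begin{proof}
Since $Q(a)-Q(b)+Q(a-b)=2Q(a)-\frac{\alpha^2}2\ip{\rM b}a$, both sides equal $\alpha\ip{\rM y}a+2Q(a)$.
\end{proof}

\begin{proposition}[Energy estimate]\label{prop:energy}
Let $x_0=y_0=z_0\in\cK$ and $\eta\ge0$. Suppose that, for $j\ge0$,
\begin{gather*}
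c_j=\rM x_j+\xi_j,\qquad v_j=S(c_j),\\
y_{j+1}=\theta y_j+\alpha v_j,\qquad z_{j+1}=\theta z_j+\alpha y_{j+1},\qquad x_{j+1}=(1-\tfrac\alpha2)z_{j+1}+\tfrac\alpha2y_{j+1},
\end{gather*}
where $\xi_0=0$ and $\|\xi_j-\theta\xi_{j-1}\|_\infty\le\alpha\eta$ for $j\ge1$. Then, for every $J\ge1$,
\[
\alpha\sum_{j<J}D(x_j,v_j)\le6\Gamma+\frac{5\alpha J\eta^2}\varepsilon .
\]
If $\eta=0$, the right-hand side can be replaced by $\frac52\Gamma$.
\end{proposition}

\begin{proof}
All of $x_j,y_j,z_j,v_j$ lie in $\cK$, and $\|\xi_j\|_\infty\le\eta$ by induction. Define
\[
r_j=v_j-y_j,\qquad A_j=D(y_j,v_j),\qquad\Sigma=\alpha\sum_{j<J}A_j,\qquad R=\alpha\eta\sum_{j<J}\|r_j\|.
\]
Then $y_{j+1}=y_j+\alpha r_j$ and $v_j-y_{j+1}=\theta r_j$. By convexity of $D(\cdot,v_j)$,
\begin{equation}\label{eq:shrink}
D(y_{j+1},v_j)\le\theta A_j .
\end{equation}

\emph{Step 1: the first average.}
Let $j\ge1$. Substituting the recursions for $z_j$ and $y_j$ into the formula for $x_j$ gives
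\begin{equation}\label{eq:w}
x_j=\theta x_{j-1}+\alpha w_j,\qquad\text{where } w_j=(1-\tfrac\alpha2)y_j+\tfrac\alpha2v_{j-1}.
\end{equation}
Apply Lemma~\ref{lem:mid} with $y=y_j$, $a=r_j$, and $b=v_{j-1}-y_j=\theta r_{j-1}$. Here $y+\frac\alpha2b=w_j$ and $a-b=v_j-v_{j-1}$. Together with the convexity of $h$, this yields
\begin{equation}\label{eq:s1a}
\begin{aligned}
F(y_{j+1})-F(y_j)\le{}&\alpha\big[\ip{\rM w_j}{r_j}+h(v_j)-h(y_j)\big]\\
&+Q(r_j)-\theta^2Q(r_{j-1})+Q(v_j-v_{j-1}).
\end{aligned}
\end{equation}
Lemma~\ref{lem:eot} and \eqref{eq:shrink} give
\begin{align*}
\ip{c_j}{r_j}+h(v_j)-h(y_j)&=-A_j,\\
\ip{c_{j-1}}{r_j}+h(v_j)-h(y_j)&=D(v_j,v_{j-1})-D(y_j,v_{j-1})\ge D(v_j,v_{j-1})-\theta A_{j-1}.
\end{align*}
Subtract $\theta$ times the second line from the first. By \eqref{eq:w}, the vector $c_j-\theta c_{j-1}$ is within $\alpha\eta$ of $\alpha\rM w_j$ in the $\infty$-norm. Therefore
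\begin{equation}\label{eq:s1b}
\alpha\big[\ip{\rM w_j}{r_j}+h(v_j)-h(y_j)\big]\le-A_j+\theta^2A_{j-1}-\theta D(v_j,v_{j-1})+\alpha\eta\|r_j\|.
\end{equation}

For $j\ge0$, set
\[
U_j=A_j-Q(r_j),\qquad E_j=F(y_{j+1})+\theta^2U_j .
\]
By \eqref{eq:Q}, $U_j\ge(1-\theta^2/2)A_j\ge0$. Thus $E_j\ge\min_\cK F$ and
\[
(1-\theta^2)U_j\ge\alpha(1+\theta)(1-\theta^2/2)A_j\ge\alpha A_j .
\]
Also by \eqref{eq:Q}, $Q(v_j-v_{j-1})\le\frac\theta2D(v_j,v_{j-1})$. Inserting \eqref{eq:s1b} into \eqref{eq:s1a} now gives
\[
F(y_{j+1})-F(y_j)\le-U_j+\theta^2U_{j-1}-\tfrac\theta2D(v_j,v_{j-1})+\alpha\eta\|r_j\|,
\]
and hence
\begin{equation}\label{eq:descent}
E_j-E_{j-1}\le-\alpha A_j-\tfrac\theta2D(v_j,v_{j-1})+\alpha\eta\|r_j\|\qquad(j\ge1).
\end{equation}

For $j=0$ we have $c_0=\rM y_0$ and $A_0=G(x_0)$. Expanding $f$, and using the convexity of $h$ and Lemma~\ref{lem:eot}, we get $F(y_1)\le F(x_0)-\alpha A_0+2Q(r_0)$. By \eqref{eq:Q} and $(2-\theta^2)\theta^2\le1$,
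\[
E_0\le F(x_0)-\alpha A_0+\theta^2A_0+(2-\theta^2)Q(r_0)\le F(x_0)-\alpha A_0+\tfrac32G(x_0).
\]
Adding \eqref{eq:descent} for $1\le j<J$ and using $E_{J-1}\ge\min_\cK F$, we conclude that
\begin{equation}\label{eq:step1}
\Sigma\le\Delta+\tfrac32G(x_0)+R .
\end{equation}

\emph{Step 2: the second average.}
Let $s_j=y_{j+1}-z_j$ for $j\ge0$, let $s_{-1}=0$, and put $Z_j=D(z_j,v_j)$. For $j\ge0$ we have $y_j-z_j=\theta s_{j-1}$, so that
\[
z_{j+1}=z_j+\alpha s_j,\qquad x_j=z_j+\tfrac\alpha2\theta s_{j-1},\qquad s_j-\theta s_{j-1}=\alpha r_j .
\]
The last relation gives $s_j=\alpha\sum_{i\le j}\theta^{j-i}r_i$. Since $\alpha\sum_{l\ge0}\theta^l=1$, the triangle inequality and Jensen's inequality imply
\begin{equation}\label{eq:filter}
\sum_{j<J}\|s_j\|\le\sum_{j<J}\|r_j\|,\qquad\|s_{J-1}\|^2\le\alpha\sum_{j<J}\|r_j\|^2\le\frac{2\Sigma}\varepsilon .
\end{equation}
Apply Lemma~\ref{lem:mid} with $y=z_j$, $a=s_j$, and $b=\theta s_{j-1}$, and use \eqref{eq:strong}. This gives
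\begin{align*}
F(z_{j+1})-F(z_j)\le{}&\alpha\big[\ip{\rM x_j}{s_j}+h(y_{j+1})-h(z_j)\big]\\
&+Q(s_j)-\theta^2Q(s_{j-1})+\alpha^2Q(r_j)-\tfrac{\alpha\theta\varepsilon}2\|s_j\|^2 .
\end{align*}
By Lemma~\ref{lem:eot}, the bracket equals $D(y_{j+1},v_j)-Z_j-\ip{\xi_j}{s_j}$. By \eqref{eq:shrink}, it is at most $\theta A_j-Z_j+\eta\|s_j\|$. From \eqref{eq:Q} and $1-\theta^2\le2\alpha$ we also have
\[
\alpha^2Q(r_j)\le\tfrac{\alpha^2}2A_j,\qquad(1-\theta^2)Q(s_j)\le\tfrac{\alpha\theta\varepsilon}2\|s_j\|^2 .
\]
It follows that
\[
F(z_{j+1})-F(z_j)\le\alpha(1-\tfrac\alpha2)A_j-\alpha Z_j+\theta^2\big(Q(s_j)-Q(s_{j-1})\big)+\alpha\eta\|s_j\|.
\]
Sum over $j<J$. The left-hand side is then at least $-\Delta$, and $\theta^2Q(s_{J-1})\le\Sigma/2$ by \eqref{eq:Q} and \eqref{eq:filter}. Therefore
\[
\alpha\sum_{j<J}Z_j\le\Delta+(\tfrac32-\tfrac\alpha2)\Sigma+R .
\]
Convexity gives $D(x_j,v_j)\le Z_j+\frac\alpha2A_j$, and so
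\begin{equation}\label{eq:step2}
\alpha\sum_{j<J}D(x_j,v_j)\le\Delta+\tfrac32\Sigma+R .
\end{equation}

\emph{Step 3: conclusion.}
If $\eta=0$, then $R=0$, and \eqref{eq:step1} bounds the right-hand side of \eqref{eq:step2} by $\frac52\Delta+\frac94G(x_0)\le\frac52\Gamma$.

In general, $\eta\|r_j\|\le\frac\varepsilon4\|r_j\|^2+\eta^2/\varepsilon\le\frac12A_j+\eta^2/\varepsilon$, so $R\le\frac12\Sigma+\alpha J\eta^2/\varepsilon$. Then \eqref{eq:step1} gives $\Sigma\le2\Delta+3G(x_0)+2\alpha J\eta^2/\varepsilon$. The right-hand side of \eqref{eq:step2} is thus at most
\[
\Delta+2\Sigma+\frac{\alpha J\eta^2}\varepsilon\le5\Delta+6G(x_0)+\frac{5\alpha J\eta^2}\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:warm}}
Apply Proposition~\ref{prop:energy} with $\xi_j=0$ and $v_j=\tilde x_j$. It gives $\sum_{j<J}G(x_j)\le5\Gamma/(2\alpha)$. The theorem follows from \eqref{eq:gap} and $1/\alpha=1+\sqrt{L/\varepsilon}$.

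For the corollary, note that $\beta L=(1-\beta)\varepsilon$. By \eqref{eq:L} and \eqref{eq:strong}, an AMD step $x^+=(1-\beta)x+\beta T(x)$ satisfies
\[
F(x^+)-F(x)\le-\beta G(x)+\tfrac\beta2\big(\beta L-(1-\beta)\varepsilon\big)\|x-T(x)\|^2=-\beta G(x).
\]
Summing over $n$ steps gives $G(x'_0)\le\Delta/(n\beta)\le\Delta$, and also $F(x'_0)\le F(x_0)$. The value of $\Gamma$ for the starting point $x'_0$ is therefore at most $2\Delta$, and Theorem~\ref{thm:exact} gives the first claim. The second follows from \eqref{eq:gap} and $J-n\ge J/2$.\qed

\subsection{Proof of Theorem~\ref{thm:last}}
We follow the descent argument of \cite{attouch}, applied to the energy $E_j$. It relies on the inequality of \L ojasiewicz \cite{loja}: if $\cE$ is real analytic near a point $\bar q$, there are $\vartheta\in(0,1)$ and $C>0$ such that $|\cE(q)-\cE(\bar q)|^\vartheta\le C\|\nabla\cE(q)\|$ for all $q$ near $\bar q$.

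We keep the notation of Proposition~\ref{prop:energy}, with $\eta=0$ and $v_j=\tilde x_j$. The letter $C$ denotes positive constants independent of $j$. For $j\ge1$, put $e_j=\|r_j\|+\|v_j-v_{j-1}\|$. By \eqref{eq:descent} and Pinsker's inequality,
\begin{equation}\label{eq:suff}
e_j^2\le C(E_{j-1}-E_j).
\end{equation}
This holds for $\theta=0$ as well, since then $r_j=v_j-v_{j-1}$.

We have $E_j=\cE(y_j,v_j)$, where
\[
\cE(y,v)=F(\theta y+\alpha v)+\theta^2\big(D(y,v)-Q(v-y)\big).
\]
This function is analytic on pairs of couplings with positive entries, and we take its gradient along $\cV\times\cV$. By Lemma~\ref{lem:eot}, $T(\cK)$ is a compact set of positive vectors. Since $y_j\ge\alpha v_{j-1}$ entrywise, the points $y_j$ and $v_j$ with $j\ge1$ lie in a fixed compact convex set of positive couplings. On that set, all gradients below are Lipschitz.

Let $\Pi$ be the orthogonal projection onto $\cV$. By \eqref{eq:normal}, $\Pi c_j=-\Pi\nabla h(v_j)$. By \eqref{eq:w}, $\alpha\rM w_j=c_j-\theta c_{j-1}$. Hence
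\[
\Pi\nabla F(v_j)=\Pi\rM(v_j-w_j)+\tfrac\theta\alpha\Pi\big(\nabla h(v_{j-1})-\nabla h(v_j)\big).
\]
As $\|v_j-w_j\|\le e_j$ and $\|v_j-y_{j+1}\|\le e_j$, we obtain $\|\Pi\nabla F(y_{j+1})\|\le Ce_j$. The function $D(y,v)-Q(v-y)$ is non-negative and vanishes when $y=v$, so its gradient vanishes there too. Its gradient at $(y_j,v_j)$ thus has norm at most $C\|r_j\|$. Altogether, $\|\nabla\cE(y_j,v_j)\|\le Ce_j$.

The sequence $E_j$ decreases to a limit $E_\infty$. If it reaches this limit, then $e_j=0$ eventually, by \eqref{eq:suff}. Suppose that it does not. The function $\cE$ equals $E_\infty$ on the compact set of limit points of $(y_j,v_j)$. Cover this set by finitely many neighborhoods on which the \L ojasiewicz inequality holds, and take the largest exponent $\vartheta$. Then $(E_j-E_\infty)^\vartheta\le Ce_j$ for all large $j$. With $\varphi_j=(E_j-E_\infty)^{1-\vartheta}$, concavity and \eqref{eq:suff} give
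\[
\varphi_j-\varphi_{j+1}\ge(1-\vartheta)\frac{E_j-E_{j+1}}{(E_j-E_\infty)^\vartheta}\ge\frac{e_{j+1}^2}{Ce_j}.
\]
Thus $2e_{j+1}\le e_j+C(\varphi_j-\varphi_{j+1})$ for large $j$, and summing shows that $\sum_je_j<\infty$.

In both cases, $v_j$ converges to some $\bar x$. Moreover, $\|x_j-v_j\|\le\|s_{j-1}\|+\|r_j\|$, which is summable by \eqref{eq:filter}. So $x_j\to\bar x$ and $\bar x=T(\bar x)$, and $\bar x$ is $0$-stationary by \eqref{eq:normal}. Finally,
\[
\min_{j<J}\|x_j-v_j\|\le\frac2J\sum_{j\ge\lfloor J/2\rfloor}\|x_j-v_j\|=o(1/J).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:inexact}}
As in the proof of \cite[Theorem 4]{mrp}, we compare the computed iterates with feasible ones. Let $v_j=T(x_j)$. Let $y^\circ_j,z^\circ_j,x^\circ_j\in\cK$ be obtained from $x_0$ by the averaging formulas of Algorithm~\ref{alg:damd}, with $v_j$ in place of $\tilde x_j$. These formulas are convex combinations, so by induction each of $y_j-y_j^\circ$, $z_j-z_j^\circ$, and $x_j-x_j^\circ$ has norm at most $\delta$.

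Put $\xi_j=\rM(x_j-x_j^\circ)$. Then $v_j=S(\rM x_j^\circ+\xi_j)$ and $\xi_0=0$. The algebraic identity \eqref{eq:w} holds for both families of iterates, so
\[
\xi_j-\theta\xi_{j-1}=\alpha\rM\big[(1-\tfrac\alpha2)(y_j-y_j^\circ)+\tfrac\alpha2(\tilde x_{j-1}-v_{j-1})\big].
\]
This vector has $\infty$-norm at most $\alpha m\delta$. Proposition~\ref{prop:energy}, applied to the feasible iterates with $\eta=m\delta$, gives
\[
\frac1J\sum_{j<J}D(x_j^\circ,v_j)\le\frac{6\Gamma}{\alpha J}+\frac{5m^2\delta^2}\varepsilon .
\]
The claim follows because $\|x_j-\tilde x_j\|^2\le(\|x_j^\circ-v_j\|+2\delta)^2\le\frac4\varepsilon D(x_j^\circ,v_j)+8\delta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We linearize a family of examples and then use the classical polynomial method for non-adaptive algorithms; see, for instance, \cite{arjevani}.

Let $\mathcal X_0=\mathcal X_1=\{-1,1\}$ with uniform marginals. For $\lambda\in(0,1+\Lambda/2]$, put $b=(\lambda-1)\varepsilon$ and
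\[
\kappa_0(u,u')=\tfrac12\sqrt{|b|}\,(1-uu'),\qquad\kappa_1(w,w')=\tfrac12\sqrt{|b|}\,(1+\sgn(b)ww').
\]
For $p=2$, the entries of $\rM$ are $|b|+b\,uw\,u'w'$. Thus $m=2|b|\le\Lambda\varepsilon$, where we use $\Lambda\ge2$.

The affine hull of $\cK$ consists of the vectors $\pi_t(u,w)=(1+tuw)/4$ with $t\in\R$, and $\|\pi_t-\pi_{t'}\|=|t-t'|$. For $|t|\le1$,
\[
F(\pi_t)-F(\pi_0)=\tfrac b2t^2+\varepsilon\psi(t),\qquad\psi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).
\]
Since $\psi(t)\ge t^2/2$ and $\lambda>0$, the minimizer of $F$ is $\pi_0$. Since $\psi'=\tanh^{-1}$, we have $T(\pi_t)=\pi_{\tanh((1-\lambda)t)}$. Take $x_0=\pi_t$ and let $t\downarrow0$. Taylor expansion gives
\[
\Delta=\tfrac12\varepsilon\lambda t^2+o(t^2),\qquad G(x_0)=\tfrac12\varepsilon\lambda^2t^2+o(t^2).
\]
By induction, a non-adaptive scheme has $x_j=\pi_{t_j}$ with $t_j=P_j(\lambda)t+o(t)$, where
\[
P_j(\lambda)=\omega_j+(1-\lambda)\sum_{i<j}\omega_{ji}P_i(\lambda).
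\]
The polynomial $P_j$ has degree at most $j$ and satisfies $P_j(0)=1$. The residual of $x_j$ is $\lambda|P_j(\lambda)|t+o(t)$, so
\begin{equation}\label{eq:limit}
\lim_{t\downarrow0}\frac{\varepsilon\|x_j-\tilde x_j\|^2}\Gamma=\frac{2\lambda}{1+\lambda}P_j(\lambda)^2 .
\end{equation}
It suffices to find $\lambda$ for which the desired inequality holds strictly in this limit, and then to take $t$ small.

(a) Let $n=\lceil\sqrt{\Lambda/32}\rceil\le J$ and $W=\sum_{j<n}P_j^2$. Then $W(0)=n$ and $\deg W\le2(n-1)$. Chebyshev's inequality \cite{rivlin} states that a real polynomial of degree at most $d$ which is bounded by $1$ in modulus on $[-1,1]$ has modulus at most $\cosh(d\arcosh|a|)$ at each real $a$ with $|a|\ge1$. The increasing affine map from $[1,1+\Lambda/2]$ onto $[-1,1]$ sends $0$ to $-(1+4/\Lambda)$. Furthermore,
\[
2(n-1)\arcosh(1+4/\Lambda)\le2\sqrt{\Lambda/32}\,\sqrt{8/\Lambda}=1 .
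\]
Hence some $\lambda\in[1,1+\Lambda/2]$ satisfies $W(\lambda)\ge n/\cosh1>\sqrt\Lambda/9$. As $2\lambda/(1+\lambda)\ge1$, summing \eqref{eq:limit} over $j<J$ proves (a).

(b) For AMD, $P_j(\lambda)=(1-\beta\lambda)^j$. If $2/\beta\le1+\Lambda/2$, take $\lambda=2/\beta$. Then $P_j(\lambda)^2=1$, and the limit in \eqref{eq:limit} is at least $4/3>\Lambda/(20J)$ for every $j$.

Otherwise $\beta<4/\Lambda$, and we take $\lambda=\Lambda/(8J)\le1/8$. Then $\beta\lambda\le1/(2J)$, so $P_j(\lambda)\ge1/2$ for $j<J$. The limit in \eqref{eq:limit} is at least $4\lambda/9=\Lambda/(18J)>\Lambda/(20J)$.\qed

\subsection{Proof of Theorem~\ref{thm:uniform}}
Write $G_\sigma$ for the gap with parameter $\sigma$. By \eqref{eq:gap}, the selected iterate minimizes $G_\sigma$ among $x_0,\dots,x_{J-1}$. We have $\Gamma\le3m$ and $1+\sqrt{L/\sigma}\le2(\cH J)^{1/3}$. Theorem~\ref{thm:exact} therefore gives
\[
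G_\sigma(x_j)\le15\,m\,\cH^{1/3}J^{-2/3}.
\]
Every coupling has entropy between $\max\{\sH(\mu_0),\sH(\mu_1)\}$ and $\sH(\mu_0)+\sH(\mu_1)$, so $\sH$ varies by at most $\cH$ on $\cK$. By \eqref{eq:gapdef},
\[
G(x_j)\le G_\sigma(x_j)+(\sigma-\varepsilon)\cH\le16\,m\,\cH^{1/3}J^{-2/3}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:stationary}}
We first describe the two corrections.

\begin{lemma}[From the gap to stationarity]\label{lem:correct}
Let $x\in\cK$.
\begin{enumerate}
\item[(i)] Suppose that $G(x)\le m\rho^2/2$ with $\rho>0$. Start from $c=\rM x$. While $\|S(c)-x\|>\rho$, add $\varepsilon\rho\sgn(S(c)-x)$ to $c$, with the sign taken entrywise. This loop stops after at most $m/\varepsilon$ updates, and the final $S(c)$ is $4m\rho$-stationary.
\item[(ii)] For $t\in(0,1]$, the point $(1-t)x+tT(x)$ is $\big(G(x)+\varepsilon\log(1/t)+4mt\big)$-stationary.
\end{enumerate}
\end{lemma}
\begin{proof}
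(i) Consider one update $c\mapsto c+u$, and put $v=S(c)$ and $v'=S(c+u)$. Then $\|u\|_\infty\le\varepsilon\rho$ and $\ip u{x-v}\le-\varepsilon\rho^2$. Applying Lemma~\ref{lem:eot} to both costs gives
\begin{align*}
D(x,v')&=D(x,v)-D(v',v)+\ip u{x-v}+\ip u{v-v'}\\
&\le D(x,v)-\tfrac\varepsilon2\|v-v'\|^2-\varepsilon\rho^2+\varepsilon\rho\|v-v'\|\le D(x,v)-\tfrac12\varepsilon\rho^2 .
\end{align*}
Initially $D(x,S(c))=G(x)\le m\rho^2/2$, so there are at most $m/\varepsilon$ updates. At the end, $\|c-\rM x\|_\infty\le m\rho$, and $\bar x=S(c)$ satisfies $\|\bar x-x\|\le\rho$. Thus $\|\rM\bar x-c\|_\infty\le2m\rho$. By \eqref{eq:normal}, for all $y\in\cK$,
\[
\ip{\nabla F(\bar x)}{\bar x-y}=\ip{\rM\bar x-c}{\bar x-y}\le4m\rho .
\]

(ii) Let $v=T(x)$ and $\bar x=(1-t)x+tv$. By \eqref{eq:normal}, for all $y\in\cK$,
\[
\ip{\nabla F(\bar x)}{\bar x-y}=\ip{\rM(\bar x-x)}{\bar x-y}+D(\bar x,v)+\varepsilon\sum_iy_i\log(v_i/\bar x_i).
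\]
The first term is at most $4mt$. The second is at most $G(x)$ by convexity. The third is at most $\varepsilon\log(1/t)$, because $\bar x\ge tv$ entrywise.
\end{proof}

For part (a), run the warm start of Corollary~\ref{cor:warm}, which takes at most $2+m/\varepsilon$ solves. By that corollary, at most $1+160(1+\sqrt{L/\varepsilon})m\Delta/\gamma^2$ further solves produce an iterate with gap at most $\gamma^2/(32m)$. Lemma~\ref{lem:correct}(i) with $\rho=\gamma/(4m)$ then yields a $\gamma$-stationary point after at most $1+m/\varepsilon$ more solves.

For part (b), Theorem~\ref{thm:uniform} with $J=\lceil\sqrt\cH(48m/\gamma)^{3/2}\rceil$ gives a point with gap at most $\gamma/3$. Apply Lemma~\ref{lem:correct}(ii) with $t=\gamma/(12m)$, at the cost of one more solve. Each of the three terms in the lemma is at most $\gamma/3$.

If the condition in (b) fails, then $m/\varepsilon<3(m/\gamma)\log(12m/\gamma)$. Substituting this into (a), with $x_0$ the product coupling and $\Delta\le m$, gives the uniform bound.\qed

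\section{Conclusion}
A second average raises the admissible step size of averaged mirror descent from order $\varepsilon$ to order $\sqrt\varepsilon$, for arbitrary costs and with no additional EOT solves per iteration. The convergence rate improves by the same factor. The method tolerates inexact solutions, its iterates converge, and it leads to bounds on the number of EOT solves which are uniform in $\varepsilon$.

Our guarantees concern stationarity rather than global optimality, and we have not tested the method numerically. The optimality statement in Theorem~\ref{thm:lower}(a) covers the mean squared residual of non-adaptive schemes. It does not rule out faster methods that adapt their weights to the problem or select among their iterates. We also make no claim that the exponents in Section~\ref{sec:uniform} are optimal.

\end{document}
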